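# EXACT CONDITIONING AND NELSON PROCESSES: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positions of $n$ independent particles on the $d$-dimensional torus are recorded, without labels, at $m+1$ equally spaced times. The law of a particle is assumed to have finite entropy with respect to Brownian motion and marginal densities bounded above and below. We condition $n$ Brownian particles on producing exactly these records, and let $n$ and $m$ tend to infinity together. If $n/m^{\max(1,d/2)}\to\infty$, the conditioned empirical measure concentrates exponentially fast at the Nelson process, the entropy minimizer with the same flow of marginals. In every dimension, this condition is necessary for the conclusion to hold for all such laws. The proof rests on a multiscale construction in the plane.

## 1. Introduction

1.1. **Motivation.** Let $R$ be the law of Brownian motion and let $(\nu_t)$ be a flow of probability measures. The associated Nelson process solves

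$$\textit{minimize } H(Q'\mid R)\textit{ subject to } Q'_t=\nu_t,\ 0\le t\le1. \tag{1}$$

It is commonly described as the most probable behavior of a cloud of Brownian particles whose density has been seen to follow $(\nu_t)$. The justification is a conditional law of large numbers such as ([17], Theorem 2.1), applied to the constraint of ([17], Section 4.4). One conditions on a neighborhood of the flow, lets the number of particles tend to infinity, and only afterwards shrinks the neighborhood.

An observer who photographs the cloud conditions on much more, and the order of the limits matters. In dimension $d\ge2$, continuous observation reveals all the trajectories, since particles do not collide. Nothing is then left to optimize. We ask how many exact pictures can be taken before the Nelson process ceases to be the answer.

We work on the torus, with pictures produced by $n$ independent particles whose law has finite entropy and marginal densities bounded above and below. The Nelson process is the limit for all such laws if and only if the number $m\to\infty$ of pictures satisfies

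$$m=o(n)\quad(d=1,2),\qquad m=o(n^{2/d})\quad(d\ge3).$$

1.2. **Comparing entropies.** The conditioned system is a sequence of random matchings, whose partition functions are permanents. We do not estimate these permanents directly. We prove that the relative entropy of the pictures, divided by $n$, tends to the value of (1). In other words, erasing the labels hides the path-dependent part of the drift and its divergence-free part.

During a step of length $h=1/m$, the drift contributes an entropy of order $h$ per particle. The errors must be $o(h)$, although the number of neighbors of a particle may grow arbitrarily slowly. We reduce the question to coins tossed on the edges of a planar grid, of which only the sums around faces are observed. Around most vertices, randomness hides a circulation exactly. The remaining vertices are treated at larger and larger scales. All other dimensions follow from this planar argument.

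1.3. **Plan of the paper.** The results are stated in Section 2, and Section 3 gathers facts on entropy. Section 4 derives the main entropy bound from a one-step inequality. This inequality is proved in Sections 5–7. The proofs of the theorems are completed in Section 8.

1.4. **Earlier work.** The link between (1) and large deviations is due to Dawson and Gärtner [6] and Föllmer [9], and was developed by Cattiaux and Léonard [3]. For the structure of the minimizer, see [1]. Conditional limit theorems for fixed convex sets are found in Csiszár [5]. Cattiaux and Gozlan [2] allow neighborhoods that shrink with $n$.

Exact conditioning on two pictures, a fixed time apart, is studied by Harchaoui, Liu and Pal [13]. Trajectory inference from independent samples is treated in [15], and inference from pictures of the same particles in [4], [14], [16], [22]. Peres and Sly [21] proved a related loss of information for perturbed lattices in dimension at least three. To our knowledge, the threshold above is not in the literature.

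Several tools are borrowed. The planar step is of Kosterlitz–Thouless type, and our functions which are constant near smaller defects are modeled on the spin waves of Fröhlich and Spencer [10]. Garban and Sepúlveda [11] connected this transition with the reconstruction of a field observed modulo one. We use exact splittings of measures, as in Nummelin [20], in place of a Fourier expansion. The organization of defects into islands goes back to Gács; see [8]. The use of the entropy inequality with a large parameter comes from hydrodynamic limits [12].

1.5. **Notation.** We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\Omega=C([0,1],\mathbb T^d)$. The space $\mathcal P(\Omega)$ of probability measures carries the weak topology. Increments of paths are lifted to $\mathbb R^d$. The measure $R$ is standard Brownian motion with uniform initial law. The law of a statistic $Y$ under $\mu$ is $\mu_Y$, and $Q^n=Q^{\otimes n}$. The standard Gaussian density is $\gamma$. For a function $g$ on $\mathbb R^d$, we put $g_h(z)=h^{-d/2}g(z/\sqrt h)$.

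## 2. Exact conditioning

2.1. **The pictures.** Throughout, $m=m_n\to\infty$, $h=1/m$ and $t_k=kh$. For paths $X^1,\dots,X^n$, put

$$L_n=\frac1n\sum_{i}\delta_{X^i},\qquad Y_k=\frac1n\sum_i\delta_{X^i_{t_k}},\qquad Y=(Y_0,\dots,Y_m).$$

The conditional law $R^n(L_n\in\cdot\mid Y)$ is explicit. Consecutive pictures are matched by independent random bijections, each weighted by the product of the heat kernels between matched points. Matched points are joined by Brownian bridges. We evaluate this conditional law at pictures drawn from $Q^n$.

**Assumptions on $Q$.**

- $(H_1)$ $H(Q\mid R)<\infty$.
- $(H_2)$ For some $c>0$, every marginal $Q_t$ has a density $\rho_t$ with $c\le\rho_t\le1/c$.

**Assumption on the number of pictures.**

- $(H_m)$ $n/m^{\max(1,d/2)}\to\infty$.

Let

$$\mathcal N=\{Q'\in\mathcal P(\Omega);\ Q'_t=Q_t\text{ for all }t\},\qquad I=\inf_{\mathcal N}H(\cdot\mid R).$$

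The set $\mathcal N$ is closed and convex. Entropy is strictly convex and has compact level sets, so there is a unique minimizer $Q^*$, the Nelson process.

2.2. **Statement of the results.**

**Theorem 2.1** (Conditional law of large numbers). *Assume $(H_1)$, $(H_2)$ and $(H_m)$. For every closed $F\subset\mathcal P(\Omega)$ and every $r<\inf_{F\cap\mathcal N}H(\cdot\mid R)-I$,*

$$Q^n\big\{R^n(L_n\in F\mid Y)\le e^{-nr}\big\}\to1 .$$

*In particular, this holds with some $r>0$ whenever $Q^*\notin F$, and $R^n(L_n\in\cdot\mid Y)\to\delta_{Q^*}$ in $Q^n$-probability.*

**Theorem 2.2** (Entropy of the pictures). *Assume $(H_1)$, $(H_2)$ and $(H_m)$. Then $\frac1n\log(dQ^n_Y/dR^n_Y)\to I$ in $L^1(Q^n)$. In particular,*

$$\frac1nH(Q^n_Y\mid R^n_Y)\to I .$$

Let $R^{(s)}$ be Brownian motion with uniform initial law and constant drift $se_1$. It satisfies $(H_1)$ and $(H_2)$, with $Q^*=R$ and $I=0$.

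**Theorem 2.3** (Sharpness). *Suppose that $(H_m)$ fails. Then there is $s_0>0$ such that $\limsup\frac1nH(Q_Y^n\mid R_Y^n)>0$ for $Q=R^{(s_0)}$. Moreover, there is $s\in(0,s_0]$ such that, for $Q=R^{(s)}$, the law $R^n(L_n\in\cdot\mid Y)$ does not converge to $\delta_R$ in $Q^n$-probability.*

Some comments are in order.

- The law $Q$ need not be Markov, and its drift need not be bounded or continuous.
- For $d\ge2$, $(H_m)$ says that the mean number of particles in a ball of radius $\sqrt h$ diverges. No logarithmic margin is required.
- If $Q$ has finite entropy and uniform marginals, then under $(H_m)$ the pictures carry only $o(n)$ of the entropy $nH(Q\mid R)$ of the labeled paths.
- Theorem 2.1 is a large deviation upper bound. We do not prove the matching lower bound, and we do not identify the limit at the threshold.

## 3. Relative entropy

We use the chain rule, convexity, contraction under Markov kernels and Sanov's theorem [7], together with

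$$E_\mu f\le H(\mu\mid\nu)+\log E_\nu e^f. \tag{2}$$

If $H(Q\mid R)<\infty$, there is an adapted drift $b$ such that $X_t-X_0-\int_0^tb_s\,ds$ is a $Q$-Brownian motion and

$$H(Q\mid R)=H(Q_0\mid R_0)+\tfrac12E_Q\int_0^1|b_t|^2dt; \tag{3}$$

see [9], [18].

For $p\ge1$, put $\Lambda_p(\mu\mid\nu)=\int(d\mu/d\nu)^p\,d\nu$. This quantity is nondecreasing in $p$ and multiplicative on products. It does not increase when a common Markov kernel is applied to both measures. The Cauchy–Schwarz inequality gives

$$\Lambda_p(\mu\mid\nu)^2\le\Lambda_{2p}(\mu\mid\mu')\,\Lambda_{2p-1}(\mu'\mid\nu)\le\Lambda_{2p}(\mu\mid\mu')\,\Lambda_{2p}(\mu'\mid\nu). \tag{4}$$

**Lemma 3.1.** *Let $\mu$, $\nu$ and $\nu'=M\nu$ be probability measures, with $H(\mu\mid\nu)<\infty$ and $\log M$ bounded. For every statistic $Y$,*

$$H(\mu_Y\mid\nu_Y)\le\big(1+\tfrac1p\big)H(\mu\mid\nu)-E_\mu\log M+\tfrac1p\log\Lambda_p(\nu'_Y\mid\nu_Y).$$

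*Proof.* Let $\hat M=E_\nu(M\mid Y)$. The chain rule and (2), applied conditionally on $Y$, give

$$H(\mu\mid\nu)-H(\mu_Y\mid\nu_Y)\ge E_\mu\log M-E_\mu\log\hat M.$$

Now apply (2) to $f=p\log\hat M$. □

## 4. The entropy upper bound

The aim of this section is to prove that $(H_1)$, $(H_2)$ and $(H_m)$ imply

$$\limsup\frac1nH(Q_Y^n\mid R_Y^n)\le I. \tag{5}$$

The case $d=1$ follows from the case $d=2$ by adding an independent stationary Brownian coordinate. This does not decrease the left side or increase $I$, and it leaves $(H_m)$ unchanged. We therefore take $d\ge2$.

4.1. **One step.** The letter $\tau$ ranges over pairs $\{a,a'\}$ of distinct coordinate directions, and $\Pi_\tau$ is the projection on the corresponding plane. A *$(c,B)$-step* is a random element $(x,(\beta^\tau)_\tau,q)$, where $q$ is a probability measure on $\mathbb R^d$, such that:

(a) $x\in\mathbb T^d$ has a density $\rho$ with values in $[c,1/c]$;

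(b) $\beta^\tau\in\Pi_\tau\mathbb R^d$ and $|\beta^\tau|\le B$;

(c) $J^\tau=\rho\,E(\beta^\tau\mid x=\cdot)$ is divergence-free, and $\|J^\tau\|_{C^1}\le B$.

Put $\beta=\sum_\tau\beta^\tau$ and $\bar\xi=\int\xi\,q(d\xi)$. Take $n$ independent copies of the step. Given these copies, let $\mathbf q$ be the law of $\frac1n\sum_i\delta_{x_i+\xi_i}$ for independent $\xi_i\sim q_i$. Let $\mathbf r$ be its law for independent $\xi_i\sim\gamma_h$.

**Proposition 4.1.** *Fix $c,B,\varepsilon>0$ and $p\ge2$. For all small $h$ there is an integer $n(h)=O(h^{-d/2})$ such that, with $n=n(h)$, every $(c,B)$-step with $EH(q\mid\gamma_h)<\infty$ satisfies*

$$\frac1nEH(\mathbf q\mid\mathbf r)\le\big(1+\tfrac2p\big)EH(q\mid\gamma_h)-E\big[\beta\cdot\bar\xi-\tfrac h2|\beta|^2\big]+\varepsilon h.$$

The proof is given in Section 5.

4.2. **The hidden part of the drift.** Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q\otimes dt)$. Let $b^*(t,X_t)$ be the orthogonal projection of $b$ on the closure of the smooth gradients $\nabla u(t,X_t)$, and put $w=b-b^*$.

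Consider $Q'\in\mathcal N$ with finite entropy and drift $b'$. By Itô's formula, $E_{Q'}\int b'\cdot\nabla u\,dt$ depends only on the marginals. Hence $E_{Q'}\int b'\cdot b^*dt=\|b^*\|^2$, and so $E_{Q'}\int|b'|^2dt\ge\|b^*\|^2$. By (3),

$$H(Q\mid R)-\tfrac12\|w\|^2\le I. \tag{6}$$

**Lemma 4.2.** *For every $\varepsilon>0$ there is $B$ with the following property. For small $h$, there are vectors $\beta_k^\tau$, measurable with respect to the past at time $t_k$, which satisfy (b) and (c) with $x=X_{t_k}$. The process $\beta^h$ equal to $\sum_\tau\beta_k^\tau$ on $[t_k,t_{k+1})$ satisfies $\|\beta^h-w\|\le\varepsilon$.*

*Proof.* By $(H_2)$, the field $j_t=\rho_tE_Q(w_t\mid X_t=\cdot)$ belongs to $L^2(dt\,dx)$. It is orthogonal to gradients, hence divergence-free. Fix $\varepsilon'>0$. Choose a divergence-free trigonometric polynomial $J_t$, with coefficients continuous in $t$, within $\varepsilon'$ of $j$ in $L^2(dt\,dx)$.

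Let $\bar J$ be its spatial mean and put $A_{aa'}=\Delta^{-1}(\partial_{a'}J_a-\partial_aJ_{a'})$. Then $J$ is the sum of the planar divergence-free fields

$$J^\tau=\tfrac1{d-1}\Pi_\tau\bar J+(\partial_{a'}A_{aa'})e_a-(\partial_aA_{aa'})e_{a'}.$$

Choose a bounded continuous adapted process $v$ with $\|v-w\|\le\varepsilon'$, and put $\tilde j_t=\rho_tE_Q(v_t\mid X_t=\cdot)$. Define

$$\beta_k^\tau=\frac{J^\tau_{t_k}}{\rho_{t_k}}(X_{t_k})+\frac1{d-1}\Pi_\tau\big(v_{t_k}-E_Q(v_{t_k}\mid X_{t_k})\big).$$

Conditions (b) and (c) hold with $B$ independent of $h$, and

$$\sum_\tau\beta_k^\tau-v_{t_k}=\frac{J_{t_k}-\tilde j_{t_k}}{\rho_{t_k}}(X_{t_k}).$$

The maps $G\mapsto E_R(G\mid X_t=\cdot)$ are contractions from $L^1(R)$ to $L^1(dx)$. They are strongly continuous in $t$, because for bounded continuous $G$ their value at $x$ is $E_RG(x+X_\cdot-X_t)$. Taking $G=v_t\,dQ/dR$ shows that $t\mapsto\tilde j_t$ is continuous in $L^1$. As $\tilde j$ is bounded, it is continuous in $L^2$. Convergence of Riemann sums now gives

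$$\limsup_{h\to0}\|\beta^h-w\|\le\varepsilon'+c^{-1/2}\|J-\tilde j\|_{L^2(dt\,dx)}\le C(c)\,\varepsilon'.\qquad\square$$

4.3. **Proof of (5).** Fix $p$ and $\varepsilon$, take $\beta^h$ from Lemma 4.2, and first let $n=n(h)$. Let $q_k$ be the conditional law under $Q$ of $X_{t_{k+1}}-X_{t_k}$, given the past at $t_k$. Then

$$\sum_kEH(q_k\mid\gamma_h)\le H(Q\mid R)-H(Q_0\mid R_0).$$

Under $R^n$, the law of $Y_{k+1}$ given the labeled past depends only on $Y_k$. The chain rule and convexity therefore give

$$H(Q_Y^n\mid R_Y^n)\le nH(Q_0\mid R_0)+\sum_kEH(\mathbf q_k\mid\mathbf r_k).$$

By Proposition 4.1,

$$\frac1nH(Q_Y^n\mid R_Y^n)\le\big(1+\tfrac2p\big)H(Q\mid R)-\langle\beta^h,b\rangle+\tfrac12\|\beta^h\|^2+\varepsilon. \tag{7}$$

For general $n$, divide the particles into batches of size $n(h)$ and one smaller batch. Observing each batch separately can only increase the entropy. The last batch contributes at most $n(h)H(Q\mid R)$, which is $o(n)$ by $(H_m)$. Thus (7) holds up to $o(1)$.

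Since $\langle w,b\rangle=\|w\|^2$, letting $\varepsilon\to0$ and $p\to\infty$ and using (6) proves (5).

## 5. The proof of Proposition 4.1

5.1. **Coins on a grid.** Let $N$ be even, and orient the $2N^2$ edges of $\mathbb Z_N^2$ in any way. A *form* is a real function on the edges. Its *curl* is the family of its oriented sums around the faces. If $f$ is a function on $\mathbb Z^2$ with $N$-periodic increments, its increments define a form $df$ with zero curl.

A coin of bias $\delta$ shows heads with probability $(1+\delta)/2$. An *array* is obtained by putting on each edge $e$, independently, a Poisson number $k_e$ of coins. Their biases are independent, with a common law which may depend on $e$. Let $\Delta_e$ be half the sum of these biases, and let $\bar\Delta_e=E\Delta_e$. The array has *type $(C_0,K)$* if:

(i) $K/C_0\le Ek_e\le C_0K$, and all biases are bounded by $C_0/N$ in absolute value;

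(ii) there is $\psi\in C^2(\mathbb R^2)$, with $\mathbb Z^2$-periodic gradient and $|\nabla\psi|,|\nabla^2\psi|\le C_0$, such that

$$\big|\bar\Delta_e-K\,d[\psi(\cdot/N)](e)\big|\le C_0K/N^2.$$

Given the array, toss the coins and let $V_e$ be the number of heads on $e$. Let $\mu$ be the law of the form $V$, and $\nu$ its law when all biases are replaced by zero.

**Lemma 5.1.** *Given $C_0\ge1$, $p\ge2$ and $\varepsilon>0$, there is an integer $K$ such that, uniformly over arrays of type $(C_0,K)$,*

$$\mathbb P\big(\log\Lambda_p(\mu_{\rm curl}\mid\nu_{\rm curl})>\varepsilon K\big)\to0\qquad(N\to\infty).$$

This lemma is proved in Section 6.

5.2. **A test kernel.** Let $g$ be $\gamma$ multiplied by a smooth compactly supported cutoff, with $0\le g\le\gamma$ and $\int g\ge1/2$. Let $\kappa\in(0,1)$. Both will be chosen below. Let $N$ be the least even integer with $N\sqrt h\ge1/\kappa$, and divide the torus into cubes of side $\ell=1/N$.

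A *link* $e$ consists of a cube $e^-$, its neighbor $e^+$ in a positive coordinate direction $\hat e$, and a pair $\tau$ containing that direction. Let $z_e$ be the center of the common face. For a particle with data $(x,(\beta^\tau))$, put

$$w(e)=\theta\ell^dg_h(z_e-x),\qquad\delta(e)=\frac{2h}{\theta\ell}\,\beta^\tau\cdot\hat e,\qquad\theta=\frac1{4d^2}.$$

For small $h$, all the links with $w(e)>0$ are close to $x$, so we may work in $\mathbb R^d$.

Each cube belongs to $2d(d-1)$ links. For small $\kappa$, we have $g_h(z_e-x)\le2\gamma_h(y-x)$ whenever $y\in e^\pm$. Therefore

$$\sum_ew(e)\frac{\mathbf 1_{e^+}+\mathbf 1_{e^-}}{2\ell^d}\le\tfrac12\gamma_h(\cdot-x).$$

A Brownian step can thus be sampled as follows. With probability $w(e)$, the particle chooses the link $e$, tosses a fair coin, and goes to a uniform point of $e^+$ for heads or of $e^-$ for tails. With the remaining probability, which is at least $1/2$, it uses the leftover density.

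Giving the coin the bias $\delta(e)$ defines the *test kernel*. Write its density as $\gamma_h(\xi)(1+\sqrt h\,\varphi(\xi/\sqrt h))$. On the cube with center $y_0$, the density has changed by

$$\frac h\ell\sum_a\beta_a\Big[g_h\big(y_0-\tfrac\ell2e_a-x\big)-g_h\big(y_0+\tfrac\ell2e_a-x\big)\Big].$$

Hence $\varphi$ is centered under $\gamma$, is supported in a fixed compact set, and equals $-\beta\cdot\nabla g/\gamma+O(\kappa)$ uniformly. Choosing first the cutoff and then $\kappa$, we make $\varphi$ as close as we wish to $\beta\cdot z$ in $L^2(\gamma)$.

Let $f(\xi)=\beta\cdot\xi-\frac h2|\beta|^2-\log(1+\sqrt h\,\varphi(\xi/\sqrt h))$. A Taylor expansion gives

$$\frac1p\log E_{\gamma_h}e^{pf}=\frac h2\Big[p\|\beta\cdot z-\varphi\|_{L^2(\gamma)}^2+\|\varphi\|_{L^2(\gamma)}^2-|\beta|^2\Big]+O(h^{3/2}).$$

We fix $g$ and $\kappa$ so that this is at most $\varepsilon h/2$ for small $h$. By (2),

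$$E_q\log(1+\sqrt h\,\varphi)\ge\beta\cdot\bar\xi-\tfrac h2|\beta|^2-\tfrac1pH(q\mid\gamma_h)-\tfrac\varepsilon2h. \tag{8}$$

Let $\mathbf r'$ be the law of the picture when every particle uses its test kernel. Apply Lemma 3.1 conditionally on the data of the $n$ particles, with $M$ the product of the $n$ density ratios. In view of (8), it remains to choose $n=n(h)$ so that

$$E\log\Lambda_p(\mathbf r'\mid\mathbf r)\le\varepsilon nh. \tag{9}$$

5.3. **Slices.** Take $n=KN^d$, where $K$ is fixed below. A *slice* $\Sigma$ is the set of links with a given $\tau$ and given cube coordinates outside $\tau$. There are $\binom d2N^{d-2}$ slices.

Identify a link of $\Sigma$ with the edge of the planar grid that separates its two cubes, oriented by rotating $\hat e$ counterclockwise through a right angle. Given the choices of links, the curl of $V$ determines how many particles of $\Sigma$ land in each cube.

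The choices have the same law for the Brownian kernel and the test kernel. Given the choices and all the curls, the picture also has the same law for both kernels. Consequently,

$$\Lambda_p(\mathbf r'\mid\mathbf r)\le E'\prod_\Sigma\Lambda_\Sigma,$$

where $\Lambda_\Sigma=\Lambda_p(\mu_{\rm curl}\mid\nu_{\rm curl})$ for the coins of $\Sigma$, and $E'$ integrates over the choices only.

A particle can reach only links within a bounded number of cubes. We may therefore color the slices with $D$ colors, $D$ independent of $h$, so that no particle can reach two slices of the same color. Hölder's inequality and independence give

$$\log\Lambda_p(\mathbf r'\mid\mathbf r)\le\sum_\Sigma\frac1D\log E'\Lambda_\Sigma^D. \tag{10}$$

Now include the randomness of the data. The coins in $\Sigma$ are independent and identically distributed, and their number is binomial with parameters $n$ and $\pi\le1/2$. The ratio of its mass at $k$ to the Poisson mass with the same mean is

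$$\mathrm{Poi}_{n(1-\pi)}(n-k)/\mathrm{Poi}_n(n),$$

which is bounded by an absolute constant, by Stirling's formula. To show that an event has vanishing probability, we may thus replace the coins of $\Sigma$ by the corresponding array.

For this array,

$$Ek_e=K\theta\,(g_h*\rho)(z_e),\qquad\bar\Delta_e=K\frac h{\ell^2}\,\ell\,(g_h*J^\tau)(z_e)\cdot\hat e.$$

The ratio $h/\ell^2$ is bounded. In the plane of the slice, $g_h*J^\tau$ is divergence-free and bounded in $C^1$, so it has a stream function with periodic gradient. The array therefore has type $(C_0,K)$, with $C_0$ independent of $K$ and $h$. Choose $K$ by Lemma 5.1, with $\varepsilon'=\varepsilon/d^2$. Then $\mathbb P(\log\Lambda_\Sigma>\varepsilon'K)\to0$ uniformly.

A single coin of bias $\delta$ has $\Lambda_p\le e^{p^2\delta^2/2}$. Hence $0\le\log\Lambda_\Sigma\le\Xi_\Sigma$, where $\Xi_\Sigma$ is $p^2C_0^2N^{-2}$ times the number of particles that can reach $\Sigma$. This variable does not depend on the choices and is bounded in $L^2$, uniformly in $h$. Each term of (10) is at most

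$$\min\Big\{\Xi_\Sigma,\ \tfrac1D\log\big(e^{D\varepsilon'K}+e^{D\Xi_\Sigma}\,\mathbb P'(\log\Lambda_\Sigma>\varepsilon'K)\big)\Big\}.$$

The second entry tends to $\varepsilon'K$ in probability. By uniform integrability, the term has expectation at most $\varepsilon'K+o(1)$. Since $KN^{d-2}=n\ell^2\le nh$, summing over the slices proves (9). □

## 6. The proof of Lemma 5.1

6.1. **Exact erasure.** Given a set of *bad* edges, let $\Gamma$ be the group of integer-valued forms that have zero curl and vanish on the bad edges. A function $\Phi$ has *integer periods* if $\Phi(\cdot+Ne_a)-\Phi$ is a constant integer for $a=1,2$.

**Proposition 6.1.** *For every $\varepsilon\in(0,1)$ there are $\eta\in(0,1/2)$ and a bounded random variable $S_0$ with the following property.*

*Let the edges of $\mathbb Z_N^2$, $N$ even, be bad independently, with probabilities at most $2\eta$. Using additional independent randomness, one can construct a form $S$, a $\sigma$-field $\mathcal A$ with respect to which the bad set is measurable, an event $\mathsf G\in\mathcal A$ and an $\mathcal A$-measurable map $T:\mathbb R^2\to\mathbb R^2$ such that:*

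(a) *the $S_e$ are independent copies of $S_0$, independent of the bad set;*

(b) *$\mathbb P(\mathsf G)\to1$ uniformly as $N\to\infty$;*

(c) *$T$ is $(1+\varepsilon)$-Lipschitz, commutes with translations by $N\mathbb Z^2$, and satisfies $|Tx-x|\le N^{3/4}$;*

(d) *on $\mathsf G$, for every $\Phi:\mathbb R^2\to\mathbb R$ with integer periods, $d(\Phi\circ T)$ vanishes on the bad edges, and $S+d(\Phi\circ T)$ and $S$ have the same conditional law modulo $\Gamma$, given $\mathcal A$.*

The proof is given in Section 7.

6.2. **From biases to translations.** In this section, $C$ depends only on $C_0$ and $p$. The symbols $O$ and $o$ refer to $N\to\infty$ and may depend on all fixed parameters, including $K$.

Fix a small $\varepsilon_1>0$, and take $\eta$ and $S_0$ from Proposition 6.1 with $\varepsilon=\varepsilon_1$. Multiplying the one-dimensional density $\gamma$ by the square of a wide cutoff and normalizing, we obtain a density $\chi$ with $\sqrt\chi\in C_c^\infty$ and

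$$(1-\eta)\chi\le(1-\tfrac\eta2)\gamma,\qquad\int\frac{(\chi'-\gamma')^2}\gamma\le\frac{\varepsilon_1}8,\qquad\int\frac{\chi'^2}\chi\le2.$$

Let $G\sim\chi$ be independent of $S_0$, and let $\varrho_k$ be the density of

$$Z^{(k)}=S_0+\frac{k+1}2+\frac{\sqrt k}2G.$$

Write $\mathsf b_k$ for the binomial law with parameters $k$ and $1/2$. For large $k$,

$$(1-\eta)\,\mathbb P(\lfloor Z^{(k)}\rfloor=j)\le\mathsf b_k(j)\quad\text{for all }j, \tag{11}$$

$$\sum_{j=0}^k\frac{\big(\varrho_k(j)-\varrho_k(j+1)-\frac4k(j-\frac k2)\mathsf b_k(j)\big)^2}{\mathsf b_k(j)}\le\frac{\varepsilon_1}k. \tag{12}$$

To see this, put $z=(2j-k)/\sqrt k$. The quantities $\frac{\sqrt k}2\mathbb P(\lfloor Z^{(k)}\rfloor=j)$ and $\frac k4(\varrho_k(j+1)-\varrho_k(j))$ approach $\chi(z)$ and $\chi'(z)$ uniformly, and they vanish for $z$ outside a fixed compact set. On compact sets, $\frac{\sqrt k}2\mathsf b_k(j)/\gamma(z)\to1$. This gives (11). With the bounded fourth moment of $z$ under $\mathsf b_k$, it also shows that $k$ times the sum in (12) tends to $4\int(\chi'-\gamma')^2/\gamma$.

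Call $e$ *regular* if $K/(2C_0)\le k_e\le2C_0K$. Take $K$ so large that (11) and (12) hold in this range, that $\mathbb P(e\text{ irregular})\le\eta$, and that $E(k_e;\,e\text{ irregular})\le1$.

Declare every irregular edge bad, and declare each regular edge bad independently with probability $\eta$. For a form $u$, set

$$V^u_e=\Big\lfloor S_e+\frac{k_e+1}2+\frac{\sqrt{k_e}}2G_e+u_e\Big\rfloor$$

on the good edges, with independent $G_e\sim\chi$. On the bad edges, draw $V_e^u$ independently, with a law not depending on $u$: the normalized remainder in (11) if $e$ is regular, and $\mathsf b_{k_e}$ otherwise. Given the array, $V^0$ has law $\nu$.

Put $u=\bar\Delta/(1-\eta)$, and let $\mu'$ be the law of $V^u$ given the array. It is a product measure. On a regular edge with $k$ coins,

$$\mu_e(j)=\mathsf b_k(j)+\Delta_e\tfrac4k\big(j-\tfrac k2\big)\mathsf b_k(j)+O(N^{-2}),$$

$$\mu'_e(j)=\mathsf b_k(j)+\bar\Delta_e\big(\varrho_k(j)-\varrho_k(j+1)\big)+O(N^{-2}).$$

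Both measures have density $1+O(1/N)$ with respect to $\mathsf b_k$. Use (12) on the regular edges and the bound for single coins on the others. This gives

$$\log\Lambda_{2p}(\mu\mid\mu')\le\frac CK\sum_{e\text{ regular}}\big[(\Delta_e-\bar\Delta_e)^2+\varepsilon_1\bar\Delta_e^2\big]+\frac C{N^2}\sum_{e\text{ irregular}}k_e+o(1).$$

We have $\operatorname{Var}\Delta_e\le CK/N^2$ and $|\bar\Delta_e|\le CK/N$. The contributions of different edges are independent, and their total variance is $O(N^{-2})$. Hence, with probability tending to one,

$$\log\Lambda_{2p}(\mu\mid\mu')\le C(1+\varepsilon_1K). \tag{13}$$

6.3. **Erasing most of the translation.** Choose $l\in[0,1)^2$ so that

$$\Phi(x)=\frac K{1-\eta}\psi(x/N)+l\cdot x/N$$

has integer periods. Put $u'=d(\Phi\circ T)$ on $\mathsf G$, and $u'=0$ elsewhere. Adding an element of $\Gamma$ to $S$ does not change the curl of $V^{u'}$. By Proposition 6.1(d), given the array,

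$$\operatorname{curl}V^{u'}\text{ has law }\nu_{\rm curl}. \tag{14}$$

The average of $T(x+e_a)-Tx$ over $x\in\mathbb Z_N^2$ is $e_a$. The Lipschitz bound therefore gives

$$\frac1{N^2}\sum_x|T(x+e_a)-Tx-e_a|^2\le(1+\varepsilon_1)^2-1\le3\varepsilon_1.$$

On $\mathsf G$, for the edge $e$ between $x$ and $x+e_a$, Taylor's formula and the displacement bound give

$$|u_e-u_e'|\le\frac{CK}N|T(x+e_a)-Tx-e_a|+\frac1N+O(N^{-5/4}).$$

For good edges put $t_e=2(u_e-u'_e)/\sqrt{k_e}$. On $\mathsf G$, for large $N$,

$$\max_e|t_e|=O(1/N),\qquad\sum_et_e^2\le C(1+\varepsilon_1K). \tag{15}$$

Translates of $\chi$ are not equivalent measures, so we truncate their ratio. On $\{\chi>0\}$, let $r_t=\min\{\chi(\cdot-t)/\chi,2\}$. Then

$$r_t\chi\le\chi(\cdot-t),\qquad\int r_t\chi=1-o(t^2),\qquad\int r_t^{2p}\chi\le1+Ct^2, \tag{16}$$

where $o(t^2)$ refers to $t\to0$. For the second assertion, the Lipschitz continuity of $\sqrt\chi$ shows that $0<\chi(\cdot-t)=O(t^2)$ on the set $\{\chi(\cdot-t)>2\chi\}$. The Lebesgue measure of this set therefore tends to zero. For the third, use $r^{2p}\le1+2p(r-1)+C(\sqrt r-1)^2$ on $[0,2]$, together with $\int(\sqrt{\chi(\cdot-t)}-\sqrt\chi)^2\le t^2/2$.

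We now condition on the array. Let $M'=d\mu'_{\rm curl}/d\nu_{\rm curl}$ and

$$M''=E\Big(\mathbf 1_{\mathsf G}\prod_{e\text{ good}}r_{t_e}(G_e)\ \Big|\ \operatorname{curl}V^{u'}\Big).$$

The form $V^u$ is obtained from $V^{u'}$ by replacing $G_e$ with $G_e+t_e$. By (14)–(16), with norms taken under $\nu_{\rm curl}$,

$$0\le M''\le M',\qquad\|M'-M''\|_1\le\mathbb P(\mathsf G^c\mid\text{array})+o(1),\qquad\|M''\|_{2p}^{2p}\le e^{C(1+\varepsilon_1K)}.$$

Also, $\|M'\|_{4p}=O(1)$. Indeed, $d\mu'/d\nu$ is a product of $2N^2$ independent factors of mean one, each equal to $1+O(1/N)$. Interpolation shows that $\|M'-M''\|_{2p}\to0$ in probability. Thus, with probability tending to one,

$$\log\Lambda_{2p}(\mu'_{\rm curl}\mid\nu_{\rm curl})\le C(1+\varepsilon_1K).$$

With (4) and (13), this bounds $\log\Lambda_p(\mu_{\rm curl}\mid\nu_{\rm curl})$ by $C(1+\varepsilon_1K)$. Choose $\varepsilon_1\le\varepsilon/(2C)$, and then $K$ large. □

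## 7. The proof of Proposition 6.1

7.1. **Splitting off a uniform variable.**

**Lemma 7.1.** *Let $\sigma$ be a density with $\sqrt\sigma\in C_c^\infty(\mathbb R)$, and let $v\in\mathbb R^k$. Suppose that $|v|(\int\sigma'^2/\sigma)^{1/2}\le\epsilon_0<1$. Then $\sigma^{\otimes k}$ is a mixture which gives weight $1-\epsilon_0$ to the law of $S'+Uv$, where $U$ is uniform on $[0,1)$ and $S'$ is some random vector independent of $U$.*

*Proof.* Let $f=\sigma^{\otimes k}$ and $f_0(z)=\min_{0\le t\le1}f(z+tv)$. Then $\int_0^1f_0(z-tv)\,dt\le f(z)$. Moreover,

$$\int f_0\ge1-\int|v\cdot\nabla f|\ge1-|v|\Big(\int\sigma'^2/\sigma\Big)^{1/2}\ge1-\epsilon_0.$$

Take $S'$ with density proportional to $f_0$. □

7.2. **Islands.** Distances are Euclidean distances on $\mathbb R^2/N\mathbb Z^2$. Define the scales

$$a_0=10,\qquad r_j=4^{j+2}a_j,\qquad s_j=\varepsilon^{-1}2^{j+6}r_j,\qquad a_{j+1}=10s_j.$$

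The ratio $a_{j+1}/a_j$ is a constant times $8^j$. Let $j^*$ be the largest index with $a_{j^*}\le N^{3/4}$. Then $a_{j^*}=N^{3/4-o(1)}$.

Attach an independent *mark* to every vertex $x$, and to every triple $(x,j,i)$ with $0\le i\le j<j^*$. Each mark *fails* with probability $\epsilon_0$ and *succeeds* otherwise. Let $P_0$ be the set of vertices whose mark fails or which belong to a bad edge.

An *island of level $j$* is a nonempty set $A\subset P_j$ of diameter at most $a_j$, at distance more than $s_j$ from $P_j\setminus A$. Distinct islands of the same level are more than $s_j$ apart. The *center* $z_A$ is the first point of $A$ in a fixed ordering of the vertices. The island is *removed* if one of the marks $(z_A,j,i)$ succeeds. Let $P_{j+1}$ be what remains of $P_j$.

Let $\mathcal A$ be generated by the bad set and the marks, and put $\mathsf G=\{P_{j^*}=\emptyset\}$.

By induction, the event $\{x\in P_j\}$ depends only on edges and marks within distance $a_j/5$ of $x$. If $x\in P_j$ belongs to no island, some $y\in P_j$ satisfies $a_j/2<|x-y|\le s_j+a_j/2$. For such a pair, the events $\{x\in P_j\}$ and $\{y\in P_j\}$ are independent. Thus $\pi_j=\max_x\mathbb P(x\in P_j)$ satisfies

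$$\pi_0\le\epsilon_0+8\eta,\qquad\pi_{j+1}\le a_{j+1}^2\pi_j^2+\epsilon_0^{j+1}\pi_j.$$

Choose $\zeta\in(0,1)$ with $2\zeta a_{j+1}^6\le a_j^8$ for all $j$. Then choose $\epsilon_0$ and $\eta$ so small that

$$\epsilon_0+8\eta\le\zeta a_0^{-4},\qquad2\epsilon_0^{j+1}\le(a_j/a_{j+1})^4\quad\text{for all }j.$$

Induction gives $\pi_j\le\zeta a_j^{-4}$. Hence $\mathbb P(\mathsf G^c)\le N^2a_{j^*}^{-4}\to0$, which is (b).

7.3. **Collapsing the islands.** Around each center of level $j$, let $T_j$ act radially. It collapses the ball of radius $2r_j$ to the center, and maps the interval of radii $[2r_j,s_j/3]$ affinely onto $[0,s_j/3]$. Elsewhere it is the identity. We lift it periodically to $\mathbb R^2$.

The map $T_j$ moves points by at most $2r_j$. Its Lipschitz constant is at most $(1-6r_j/s_j)^{-1}\le1+\varepsilon2^{-j-3}$. Therefore $T_{<j}=T_{j-1}\circ\cdots\circ T_0$ is $(1+\varepsilon)$-Lipschitz and moves points by at most $a_j/10$. The map $T=T_{<j^*}$ satisfies (c).

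For an island $A$ of level $j$, removed or not, let $B_A$ be the ball of center $z_A$ and radius $r_j$. Its image under $T_{<j}$ lies in the ball collapsed by $T_j$. Consequently,

$$T_{<j'}\text{ is constant on each lift of }B_A\text{ whenever }j'>j. \tag{17}$$

Let $\vartheta$ equal $1$ on $[0,1]$, vanish on $[2,\infty)$, and be affine in between. For $0\le i\le j$, define

$$\phi_{A,i}(x)=\vartheta\Big(\frac{|T_{<j}x-z_A|}{2\cdot4^ia_j}\Big).$$

These functions have four properties.

1. The function $\phi_{A,i}$ equals $1$ on $A$ and $0$ on $P_j\setminus A$. By (17), it is constant on every ball of lower level.

2. The supports of all the forms $d\phi_{A,i}$ are pairwise disjoint. For fixed $A$, an edge in the support of $d\phi_{A,i}$ has $\phi_{A,i'}=1$ at both ends for every $i'>i$. All these edges lie in $B_A$. Balls of the same level are disjoint, and (17) settles the case of different levels.

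3. We have $|d\phi_{A,i}|\le C_*$ in Euclidean norm, for an absolute constant $C_*\ge2$. Indeed, there are $O((4^ia_j)^2)$ nonzero entries, each at most $(4^ia_j)^{-1}$.

4. The form $d\phi_{A,i}$ vanishes on bad edges. The two ends of a bad edge lie in $P_0$, and no island separates them. Either they were removed together, and then lie in a ball of lower level, or they both belong to $A$, or they both belong to $P_j\setminus A$.

7.4. **The random form.** By dilation, choose $\sigma$ as in Lemma 7.1 with $C_*(\int\sigma'^2/\sigma)^{1/2}\le\epsilon_0$. We sample $S=S^1+S^2+S^3$ given $\mathcal A$.

The supports of the forms $d\mathbf 1_x$, for even vertices $x$, partition the edges. On each of them, sample $S^1$ from the mixture of Lemma 7.1 with $v=d\mathbf 1_x$. Use the component $S'+Uv$ if the mark of $x$ succeeds, and the other component if it fails. Construct $S^2$ in the same way from the odd vertices.

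On the support of $d\phi_{A,i}$, sample $S^3$ in the same way, with $v=d\phi_{A,i}$ and the mark $(z_A,j,i)$. On the unused edges, sample it from $\sigma$. All these draws are independent given $\mathcal A$.

The supports of level $j$ are determined before the marks of that level are read, and they are disjoint from the supports of lower levels. Averaging over these marks restores the product law on them. Downward induction on $j$ shows that, given everything sampled before level $j$, the values of $S^3$ not yet sampled are independent with density $\sigma$. It follows that $S^1,S^2,S^3$ have product laws and are independent of each other and of the bad set. This proves (a), with $S_0\sim\sigma*\sigma*\sigma$.

7.5. **Invariance.** For a removed island $A$, let $\phi_A$ be the function $\phi_{A,i}$ of its first successful mark. Let $\mathcal V_j$ be the real span of the forms $d\mathbf 1_x$ with $x\notin P_0$ and of the forms $d\phi_A$ with $A$ removed at a level below $j$.

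**Lemma 7.2.** *Let $f:\mathbb Z^2\to\mathbb R$ have integer periods. Suppose that $df$ vanishes on bad edges, that $f$ is constant on each lifted ball of level below $j$, and that $f$ is integer-valued on the lifts of $P_j$. Then $df\in\Gamma+\mathcal V_j$.*

*Proof.* For $j=0$, the fractional part of $f$ is periodic and vanishes on $P_0$. Its differential belongs to $\mathcal V_0$ and vanishes on bad edges. Hence $d\lfloor f\rfloor\in\Gamma$.

Suppose that $f$ satisfies the hypotheses at level $j+1$. For each island $A$ removed at level $j$, let $f(A)$ be the value of $f$ on one lift of $A$. By properties 1 and 4, the function $f-\sum_Af(A)\phi_A$ satisfies the hypotheses at level $j$. □

List the generators of $\mathcal V_{j^*}$ as $v_1,v_2,\dots$, starting with the vertices and continuing by increasing level. The vertex generators belong to $\Gamma$, and Lemma 7.2 applies to each $\phi_A$ at its own level. Therefore

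$$v_k\in\Gamma+\operatorname{span}(v_1,\dots,v_{k-1})\quad\text{for every }k. \tag{18}$$

Given $\mathcal A$, we have $S=\sum_kU_kv_k+S''$, where the $U_k$ are independent uniform variables, independent of $S''$.

We show by induction that the law of $\sum_{l\le k}U_lv_l$ modulo $\Gamma$ is invariant under $\operatorname{span}(v_1,\dots,v_k)$. For real $t$, write $U_k+t$ as its fractional part, which is uniform, plus an integer. By (18) and the induction hypothesis, the corresponding integer multiple of $v_k$ is absorbed by $\sum_{l<k}U_lv_l$, conditionally on $U_k$. This proves the induction step.

The conditional law of $S$ modulo $\Gamma$ is thus invariant under $\mathcal V_{j^*}$. On $\mathsf G$, every bad edge lies in a ball $B_A$, and $P_{j^*}$ is empty. By (17), Lemma 7.2 applies to $f=\Phi\circ T$ with $j=j^*$. Hence $d(\Phi\circ T)$ vanishes on bad edges and belongs to $\Gamma+\mathcal V_{j^*}$, which proves (d). □

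## 8. The proofs of the results of Section 2

8.1. **Theorems 2.1 and 2.2.** Let $\mathcal N_\delta$ be the set of $Q'$ such that every $t\in[0,1]$ is within $\delta$ of some $s$ with $W_1(Q'_s,Q_s)\le\delta$, where $W_1$ is the Wasserstein distance. These sets are closed and decrease to $\mathcal N$. By compactness of the level sets of entropy, for every closed $F$,

$$\inf_{F\cap\mathcal N_\delta}H(\cdot\mid R)\uparrow\inf_{F\cap\mathcal N}H(\cdot\mid R)\qquad(\delta\downarrow0).$$

The event $E_n=\{\max_kW_1(Y_k,Q_{t_k})\le\delta\}$ depends only on $Y$, and $Q^n(E_n)\to1$. When $h\le\delta$, it implies $L_n\in\mathcal N_\delta$. With $Z_n=dQ_Y^n/dR_Y^n$,

$$Q^n\big(E_n,\ Z_n\le e^{n\alpha},\ R^n(L_n\in F\mid Y)>e^{-nr}\big)\le e^{n(\alpha+r)}R^n(L_n\in F\cap\mathcal N_\delta).$$

Sanov's theorem now gives

$$Q^n\big(Z_n\le e^{n\alpha},\ R^n(L_n\in F\mid Y)>e^{-nr}\big)\to0\quad\text{if }\alpha+r<\inf_{F\cap\mathcal N}H(\cdot\mid R). \tag{19}$$

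Take $F=\mathcal P(\Omega)$ and $r>0$ small. We obtain $Q^n(Z_n\le e^{n\alpha})\to0$ for every $\alpha<I$. Since $E_{Q^n}(\log Z_n)_-\le1$, the negative part of $\frac1n\log Z_n-I$ tends to zero in $L^1$. Together with (5), this proves Theorem 2.2.

It follows that $Q^n(Z_n\le e^{n\alpha})\to1$ for $\alpha>I$. Theorem 2.1 is then (19), with $\alpha$ slightly larger than $I$. If $Q^*\notin F$, the infimum exceeds $I$, by compactness and uniqueness of the minimizer. □

8.2. **Theorem 2.3.** Pass to a subsequence along which $n\le C_1m^{\max(1,d/2)}$. Let $\mathcal H_n(s)=\frac1nH(Q_Y^n\mid R_Y^n)$ for $Q=R^{(s)}$. We first find $s_0$ with

$$\liminf\mathcal H_n(s_0)>0. \tag{20}$$

*The case $d=1$.* The picture $Y_k$ determines $\sum_iX^i_{t_k}$ modulo one. The increments of this sum are independent Gaussian variables $\xi$ of variance $v=nh\le C_1$ and mean $sv$, observed modulo one.

For $s=0$, symmetry gives $Ee^{\lambda\sin2\pi\xi}\le e^{2\pi^2\lambda^2v}$. For $s_0=1/(4C_1)$,

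$$E\sin2\pi\xi=e^{-2\pi^2v}\sin(2\pi s_0v)\ge c_1v$$

with $c_1>0$. By (2), each increment contributes an entropy at least $c_1^2v/(8\pi^2)$. Since $mv=n$, this proves (20).

*The case $d\ge2$.* Take $s_0=1$. Under both laws, $(Y_k)$ is a stationary Markov chain, with the same initial law. Hence $n\mathcal H_n(1)$ is $m$ times the relative entropy of the pair $(Y_0,Y_1)$.

Divide the torus into cubes of side $\ell=1/\lceil\sqrt m\,\rceil$. Let $F$ be the number of cubes $A$ with $Y_0(A)=0$ and $Y_1(A+\ell e_1)=0$. With drift $se_1$,

$$EF=\ell^{-d}(1-2\ell^d+\ell^d\Theta_s)^n,\qquad\Theta_s=R^{(s)}(X_h\in A+\ell e_1\mid X_0\in A).$$

If $U$ is uniform on the unit cube and $G$ is an independent standard Gaussian vector, the function $t\mapsto\mathbb P(U+te_1+G\in e_1+[0,1]^d)$ has a positive derivative at zero. Rescaling gives $\Theta_1-\Theta_0\ge c_2\sqrt h$ for small $h$. Since $n\ell^d\le C_1$, the two expectations of $F$ differ by at least $c_3n\sqrt h$.

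Changing one particle changes $F$ by at most $2$. The bounded differences inequality [19] gives $E_{R^n}e^{\lambda(F-EF)}\le e^{n\lambda^2/2}$. By (2), the entropy of the pair is at least $c_3^2nh/2$. This proves (20).

*Failure of the law of large numbers.* Let $D$ be the total displacement of a lifted path in the direction $e_1$. It is continuous on $\Omega$ and standard Gaussian under $R$. Let $P_n^s$ be the law of one particle under $R^n(\cdot\mid Y)$, averaged over pictures produced with drift $se_1$.

The shift $X_t\mapsto X_t-ste_1$ acts bijectively on the pictures. It maps $R^{(s)}$ to $R$, and $R$ to $R^{(-s)}$. Therefore

$$\mathcal H_n(s)=\frac{s^2}2-\frac1nE_{R^n}\log E_{R^n}\big(e^{-s\sum_iD(X^i)}\mid Y\big).$$

The logarithm is convex in $s$ and integrable for every $s$, so we may differentiate under the expectation. Undoing the shift gives

$$\mathcal H_n'(s)=E_{P_n^s}D.$$

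Superadditivity of entropy with respect to a product measure gives $H(P_n^s\mid R)\le\mathcal H_n(s)\le s^2/2$. By (2), $|\mathcal H'_n(s)|\le s$ for $s\ge0$, and the second moments of $D$ under $P_n^s$ are bounded in $n$.

Suppose that the conditional law of large numbers held for every $s\in(0,s_0]$. Then $P_n^s\to R$ weakly, so $\mathcal H_n'(s)\to0$. Dominated convergence would give $\mathcal H_n(s_0)\to0$, contradicting (20). □
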